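# A SHARP THRESHOLD FOR STRONG CONVERGENCE OF SMOOTH MARKOV DECISION PROCESSES WITH CONTINUOUS STATES

Claude

*Autonomous unpublished manuscript*

Morton and Wecker showed that if a finite state Markov decision process converges and has a unique optimal policy, then its relative values converge at rate $\alpha r(P)$ or faster. Here $\alpha$ is the discount factor and $r(P)$ is the modulus of the subdominant eigenvalue of the optimal policy. They conjectured that their methods extend to compact state spaces. We determine how far this rate extends for *regular* problems: those on a torus or convex body with smooth data, a smooth infinite horizon value function, and a unique, interior, nondegenerate optimal action. The answer depends on a third parameter, the mean square rate $\Lambda$ at which the optimal policy separates nearby states. If $\alpha\Lambda^2<1$, the bound $\alpha r(P)$ holds for every convergent regular problem. This inequality cannot be weakened. For every $\alpha>0$ there are regular problems with $\alpha\Lambda^2=1$ and $r(P)=0$ whose rates are arbitrarily close to the trivial bound $\min(\alpha,1)$. Beyond the threshold, geometric convergence itself can fail. There are infinitely differentiable undiscounted problems in which the optimal policy makes successive states independent, and yet the relative values converge arbitrarily slowly or have no uniform limit.

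## 1. Introduction

Relative values in a Markov decision process often converge much faster than total values, because the controlled chain forgets its initial state. White [16] and Morton and Wecker [10] made this precise, and the latter called the phenomenon strong convergence. Their central result [10, Corollary 9.1] bounds the asymptotic rate using one chain only, that of the optimal policy. Their introduction conjectures an extension to compact state spaces. Their final paragraph anticipates that such an extension would give geometric convergence for undiscounted continuous problems. We test the corresponding statement:

> **(MW)** If the process converges and the optimal policy is unique, with transition kernel $P$, then the relative values converge $O((\alpha\lambda)^n)$ for every $\lambda>r(P)$.

The later results known to us do not decide (MW). For finite state and action spaces, Schweitzer and Federgruen [14] proved that undiscounted convergence is geometric whenever it occurs. Recent finite state bounds are due to Mustafin, Sheng and Baumann [11] and to D. Lee [7], and Bray [3] applies strong convergence to economic models. The sublinear lower bound of J. Lee and Ryu [8] uses a single chain whose size grows with the horizon. On general state spaces, the standard geometric bounds impose an ergodicity condition on all actions at once [6, Chapter 3]. Anugu and Pang [1] obtain exponential rates for controlled diffusions.

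A kink in the reward is enough to defeat (MW), as Observation 1 shows. The substantial question is whether (MW) holds under the smoothness and nondegeneracy that Morton and Wecker use for policy convergence [10, Theorem 5]. On a continuous space, a very small change of action can make the next-state distribution singular with respect to the optimal one. A decision maker may therefore be able to prevent mixing at almost no cost. This is profitable only when the value error oscillates on a fine scale, so we track the curvature of the error as well as its size.

The condition $\alpha\Lambda^2<1$ that emerges is a mean square stability condition, of a kind familiar from linear-quadratic control [2]. A related estimate appears in Santos's work on differentiable policies [13]. Our curvature estimates use standard semiconvexity techniques [4]. The examples use the splitting of the uniform distribution by digits [9] and an averaging argument of Powers [12]. To our knowledge, the role of this condition as the threshold for (MW), and the two constructions, are new.

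In §2 the model is defined. In §3, Theorem 1 proves (MW) below the threshold and gives an attained bound on the policy rate, which can be slower than the value rate. In §4 the threshold condition is verified for strongly concave problems, and Theorem 2 gives geometric convergence for undiscounted problems with bounded curvature and $r(P)<1$. In §5, Theorem 3 gives exactly solvable counterexamples at the threshold. In §6, Theorem 4 shows that beyond the threshold, perfect mixing of the optimal policy guarantees no improvement on the discount factor.

## 2. The Model

This section defines regular problems and reduces value iteration to a recursion for the error. The assumptions and definitions are as follows.

1. The state space $X$ is a torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a compact convex body in $\mathbb R^d$. Functions on a torus are identified with periodic functions. The action space $Z$ is a compact convex body in a Euclidean space.

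2. Action $z$ in state $s$ earns $q(s,z)$ and leads to the state $f(s,z,\xi)$. The disturbances $\xi$ are independent and identically distributed over periods. The discount factor is $\alpha>0$.

3. The finite horizon values are
$$v_0=0,\qquad v_{n+1}(s)=\max_{z\in Z}\{q(s,z)+\alpha Ev_n(f(s,z,\xi))\}.$$

4. The problem is *regular* if the following conditions hold.

   (a) The functions $q$ and $f(\cdot,\cdot,\xi)$ are $C^3$, with derivative bounds uniform in $\xi$. If $X$ is a convex body, all values of $f$ lie in a fixed compact subset of its interior.

   (b) For some $C^3$ function $u$ and constant $g$,
   $$u(s)+g=\max_z Q(s,z),\qquad Q(s,z)=q(s,z)+\alpha Eu(f(s,z,\xi)).$$

   (c) For each $s$ the maximizer $z^*(s)$ is unique and interior to $Z$, and $Q_{zz}(s,z^*(s))$ is negative definite.

   A regular problem is called $C^m$ or $C^\infty$ if (a) and (b) hold with that smoothness.

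5. Write $\operatorname{sp}w=\sup w-\inf w$ and $\sigma_n=\operatorname{sp}(v_n-u)$. The problem *converges* if $\sigma_n\to0$. Since $\sigma_{n+1}\le\alpha\sigma_n$, convergence is automatic for $\alpha<1$.

6. The *policy error* $A_n$ is the supremum of $|z-z^*(s)|$ over all states $s$ and all actions $z$ that are optimal at $s$ with $n+1$ periods remaining.

7. Put $F_\xi(s)=f(s,z^*(s),\xi)$ and $Pw(s)=Ew(F_\xi(s))$. The *Hajnal measure* and the *subradius* are
$$h(P)=\sup\{\operatorname{sp}(Pw):\operatorname{sp}w\le1\},\qquad r(P)=\lim_{J\to\infty}h(P^J)^{1/J}.$$
For a matrix, $r(P)$ is the modulus of the subdominant eigenvalue [10, Theorem 9]. On a torus, $\Pi$ denotes the kernel that sends every state to the uniform distribution. Thus $P^J=\Pi$ implies $r(P)=0$.

8. Let $F^J$ be the composition of $J$ independent copies of $F_\xi$. The *expansion rate* $\Lambda$ is defined by
$$\Lambda_J^2=\sup_{s,\ |y|=1}E|DF^J(s)y|^2,\qquad \Lambda=\lim_{J\to\infty}\Lambda_J^{1/J}.$$
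The limit exists by submultiplicativity. It depends on the maps $f$, and not only on their distributions.

9. As in [10], a sequence is $O^+(\beta^n)$ if it is $O(\gamma^n)$ for every $\gamma>\beta$.

Define the opportunity cost $c(s,z)=u(s)+g-Q(s,z)\ge0$ and the error $e_n=v_n-u-g\sum_{j<n}\alpha^j$. Then $\sigma_n=\operatorname{sp}e_n$, and

$$e_0=-u,\qquad e_{n+1}(s)=\max_z\{-c(s,z)+\alpha Ee_n(f(s,z,\xi))\}.\tag{1}$$

In a regular problem $z^*$ is $C^2$, by the implicit function theorem. By compactness there is a $\kappa>0$ such that

$$c(s,z)\ge\kappa|z-z^*(s)|^2.\tag{2}$$

**OBSERVATION 1.** Some regularity is needed for (MW). Let $X=Z=[0,1]$, $\alpha=1$, $f=z$ and $q=-z^2-(s-z)^+$. This describes a stock with quadratic holding cost and linear disposal cost. Here $u(s)=-s$, the unique optimal action is $0$, and $r(P)=0$. If the smallest stock over $n$ periods is $y\le s$, the total cost is at least $s-y+ny^2$, and this cost is attainable. Hence $e_n(s)=\max_{0\le y\le s}(y-ny^2)$, and $\sigma_n=1/(4n)$.

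**OBSERVATION 2.** To construct a regular problem on a torus it suffices to choose smooth dynamics $f$, with $Z=[-1,1]$, and a smooth function $\phi$. Set
$$q(s,z)=-\tfrac12z^2-\phi(s)+\alpha E\phi(f(s,z,\xi)).$$
Then $u=-\phi$, $g=0$, $z^*=0$, $c=z^2/2$ and $e_0=\phi$. All remaining examples have this form.

## 3. Expansion and Strong Convergence

We first isolate the perturbation argument that underlies the finite state theorem. Theorem 1 then verifies its hypothesis when $\alpha\Lambda^2<1$. Throughout, $C$ denotes constants independent of $n$.

**LEMMA 1.** *Suppose $\operatorname{sp}(e_{n+1}-\alpha Pe_n)\le\eta_n\sigma_n$ with $\eta_n\to0$. Then $\sigma_n=O^+((\alpha r(P))^n)$.*

**PROOF.** Given $\lambda>r(P)$, choose $J$ with $h(P^J)<\lambda^J$. Telescoping and using $\sigma_{n+j}\le\alpha^j\sigma_n$, we obtain
$$\sigma_{n+J}\le\Big(\alpha^Jh(P^J)+\alpha^{J-1}\sum_{j<J}\eta_{n+j}\Big)\sigma_n.$$
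For large $n$ this is at most $(\alpha\lambda)^J\sigma_n$. Q.E.D.

If $X$ is a convex body, fix a compact convex set $X_1$ in its interior that contains a neighborhood of the compact set in 4(a). On a torus let $X_1=X$.

**DEFINITION 1.** The *curvature* $K_n$ is the least $K\ge0$ for which $e_n(s)+K|s|^2/2$ is convex. The *slope* $L_n$ is the Lipschitz constant of $e_n$ on $X_1$.

Both are finite, by induction in (1). Indeed, finite Lipschitz and semiconvexity bounds survive composition with uniformly $C^2$ maps, expectation and maximization.

**LEMMA 2.** *In a regular problem,*

$$L_n\le\sqrt{2K_n\sigma_n}+C\sigma_n,\tag{3}$$

$$A_n\le C\min(\sqrt{\sigma_n},L_n),\qquad 0\le e_{n+1}-\alpha Pe_n\le CL_n^2.\tag{4}$$

**PROOF.** Choose $\delta>0$ so that the $\delta$-neighborhood of $X_1$ lies in $X$. At each $s\in X_1$, convexity gives a vector $p$ such that
$$e_n(s+y)\ge e_n(s)+p\cdot y-K_n|y|^2/2\qquad(|y|\le\delta).$$
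Taking $y$ parallel to $p$ gives $|p|\le\sigma_n/t+K_nt/2$ for $0<t\le\delta$. Optimizing over $t$ proves (3).

If $z$ attains the maximum in (1), comparison with $z^*=z^*(s)$ gives
$$\kappa|z-z^*|^2\le c(s,z)\le\alpha E[e_n(f(s,z,\xi))-e_n(F_\xi(s))]\le C\min(\sigma_n,\ L_n|z-z^*|).$$
This bounds $A_n$. It also gives $e_{n+1}-\alpha Pe_n\le CL_nA_n\le CL_n^2$. The lower bound follows by using $z^*$ in (1). Q.E.D.

**REMARK.** Suppose the next-state distribution is continuous in $(s,z)$ in total variation. If the problem converges, then $A_n\to0$, so the expectation in the last display is $o(\sigma_n)$. Lemma 1 then gives (MW) for any $\Lambda$. This is the direct extension of the finite state argument. The next theorem needs no such continuity.

**THEOREM 1.** *If a regular problem converges and $\alpha\Lambda^2<1$, then, with $r=r(P)$,*
$$\sigma_n=O^+\big((\alpha r)^n\big),\qquad A_n=O^+\big((\alpha\max\{r,\Lambda\sqrt r\})^n\big).$$

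**PROOF.** We show that $K_n\to0$. Fix $J$, allow constants to depend on $J$, and put $\bar A=\max_{0\le j<J}A_{n+j}$. By (4), $\bar A\to0$. Take $n$ large enough that $z^*(s')+a\in Z$ for every state $s'$ and every $|a|\le\bar A$.

Start at an interior state $s$ with $n+J$ periods remaining, and make optimal decisions for $J$ periods. Let $a_0,\dots,a_{J-1}$ be the deviations of these decisions from $z^*$. Each $a_j$ is a function of the earlier disturbances. Apply the same deviations from another initial state $s'$:
$$Y_0(s')=s',\qquad Y_{j+1}(s')=f\big(Y_j(s'),\,z^*(Y_j(s'))+a_j,\,\xi_j\big).$$
With $\tilde c(s,a)=c(s,z^*(s)+a)$, recursion (1) gives

$$e_{n+J}(s')\ge E\Big[\alpha^Je_n(Y_J(s'))-\sum_{j<J}\alpha^j\tilde c(Y_j(s'),a_j)\Big],\tag{5}$$

with equality at $s'=s$.

The maps $Y_j$ have uniformly bounded first and second derivatives, and $\|DY_J(s)-DF^J(s)\|\le C\bar A$. The first two derivatives of $\tilde c$ in $s$ are Lipschitz in $a$, because $c$ is $C^3$. They vanish at $a=0$, so they are bounded by $C|a|$.

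For small $y$ we have $Y_J(s\pm y)=Y_J(s)\pm DY_J(s)y+O(|y|^2)$. Hence
$$e_n(Y_J(s+y))+e_n(Y_J(s-y))-2e_n(Y_J(s))\ge-K_n|DY_J(s)y|^2-CL_n|y|^2.$$
Now apply (5) at $s+y$, $s-y$ and $s$. A continuous function is convex if its sufficiently small second differences at every interior point are nonnegative. We therefore obtain

$$K_{n+J}\le\alpha^J(\Lambda_J+C\bar A)^2K_n+C(L_n+\bar A).\tag{6}$$

The case $J=1$, together with (3) and (4), gives $K_{n+1}\le C(K_n+\sigma_n)$. Using this for the intermediate periods, (3) and (4) yield
$$L_n+\bar A\le C\big(\sqrt{K_n\sigma_n}+\sigma_n\big).$$
Take any $\theta\in(\alpha\Lambda^2,1)$, and choose $J$ with $\alpha^J\Lambda_J^2<\theta^J$. Since $\sqrt{K_n\sigma_n}\le\varepsilon K_n+\sigma_n/\varepsilon$ for every $\varepsilon>0$, inequality (6) gives

$$K_{n+J}\le\theta^JK_n+C\sigma_n\quad\text{for all large }n.\tag{7}$$

Thus $K_n\to0$. By (3), $L_n^2=o(\sigma_n)$. The value bound follows from (4) and Lemma 1.

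Inserting that bound in (7) gives $K_n=O^+((\alpha\max\{r,\Lambda^2\})^n)$. The policy bound now follows from $A_n\le CL_n$ and (3). Q.E.D.

**EXAMPLE.** Both rates are attained. On the circle, let the next state be $bs+z$ with probability $\rho\in(0,1)$ and uniform otherwise. Here $b$ is a positive integer with $\alpha\rho b^2<1$. Take any smooth nonconstant $\phi$. Then $r=\rho$ and $\Lambda^2=\rho b^2$, and the problem converges because $\sigma_{n+1}\le\alpha\rho\sigma_n$.

The function $e_{n+1}$ is maximal at $s$ exactly when $e_n$ is maximal at $bs$. Hence no $e_n$ is constant. Since $\operatorname{sp}(Pe_n)=\rho\sigma_n$, the proof above gives $\sigma_{n+1}/\sigma_n\to\alpha\rho$.

For large $n$, the derivative of $e_{n+1}$, where it exists, is $b$ times an optimal action. Also $e_{n+1}$ has period $b^{-n-1}$. Therefore $A_n\ge b^n\sigma_{n+1}$, and the policy rate is exactly $\alpha\rho b=\alpha\Lambda\sqrt r$. For $b\ge2$, policies converge more slowly than values, in contrast to the finite state result [10, Theorem 5].

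## 4. Concave Problems, Undiscounted Problems

This section identifies two classes for which the conclusions anticipated in [10] hold. In the first, the threshold condition is automatic. In the second, convergence is geometric whatever the value of $\Lambda$.

**COROLLARY 1.1.** *Let a convergent regular problem have a convex body as its state space. Suppose that $f$ is affine in $(s,z)$ for each $\xi$, and that $q$ is strongly concave. Then $\alpha\Lambda^2<1$, and Theorem 1 applies.*

**PROOF.** Each $v_n$ is concave, so $u$ is concave. Put $H(s;y)=-y^{\mathsf T}D^2u(s)y\ge0$, and choose $\mu>0$ with $D^2q\le-\mu I$. Differentiate $u(s)+g=Q(s,z^*(s))$ twice. The term containing $D^2z^*$ vanishes because $Q_z=0$, and we obtain
$$H(s;y)\ge\mu|y|^2+\alpha EH\big(F_\xi(s);DF_\xi(s)y\big).$$
Thus $\mu|y|^2\le H(s;y)\le M|y|^2$ for some $M$, and the last term above is at most $(1-\mu/M)H(s;y)$. Iteration gives $\alpha^J\Lambda_J^2\le(M/\mu)(1-\mu/M)^J$. Q.E.D.

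**THEOREM 2.** *Suppose a regular problem has $\alpha=1$, $r(P)<1$ and $\sup_nK_n<\infty$. Then $\sigma_n$ and $A_n$ tend to zero geometrically. The curvature condition holds whenever $f$ does not depend on $s$, as when the action is the post-decision state.*

**PROOF.** Choose $J$ with $h(P^J)\le1/2$. Since $e_{n+1}\ge Pe_n$, the minimum of $e_n$ is nondecreasing. Start at a maximizer $s$ of $e_{n+J}$ and make $J$ optimal decisions, with deviations $a_j$ and final state $Y_J$. By (1) and (2),
$$\kappa\sum_{j<J}E|a_j|^2\le\max e_n-\max e_{n+J}\le\sigma_n-\sigma_{n+J}.$$
With common disturbances, $|Y_J-F^J(s)|\le C\sum_j|a_j|$. Consequently
$$\max e_{n+J}\le Ee_n(Y_J)\le P^Je_n(s)+CL_n\sqrt{\sigma_n-\sigma_{n+J}}.$$
Moreover $e_{n+J}\ge P^Je_n$, and $L_n\le C\sqrt{\sigma_n}$ by (3). If $\sigma_n>0$, the ratio $t=\sigma_{n+J}/\sigma_n$ therefore satisfies $t\le\frac12+C\sqrt{1-t}$. This keeps $t$ below a constant smaller than one. The policy statement follows from (4).

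If $f$ does not depend on $s$, then (1) is a maximum of the functions $-c(\cdot,z)$ plus constants. These have uniformly bounded second derivatives, so $K_n$ is bounded. Q.E.D.

## 5. Slow Convergence at the Threshold

We now show that Theorem 1 fails at $\alpha\Lambda^2=1$, for every discount factor. The error in our examples is a periodic chain of parabolic arcs. Under the optimal policy, the disturbances would smooth the corners between the arcs and flatten the error completely in finitely many periods. Maximization creates new corners before this happens, and the same shape recurs on ever finer scales.

**DEFINITION 2.** Let
$$\psi(t)=\operatorname{dist}(t,\mathbb Z)^2,\qquad W(t)=\min\{\psi(t),\ \psi(t-\tfrac12)+\tfrac1{12}\}.$$
Thus $W$ has period one, equals $t^2$ on $[-\frac13,\frac13]$, and equals $(t-\frac12)^2+\frac1{12}$ on $[\frac13,\frac23]$. Its range is $[0,\frac19]$.

**LEMMA 3.** (a) *For every $t$,*
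$$\tfrac13\big[W(t-\tfrac13)+W(t)+W(t+\tfrac13)\big]=\tfrac19\psi(3t-\tfrac12)+\tfrac5{108}.$$

(b) *Let $\epsilon$ be a fair random sign, and let $\eta$ be an independent symmetric random variable with $|\eta|\le\frac1{60}$. Then*
$$\min_{z\in\mathbb R}\{\tfrac12z^2+E\psi(t+\epsilon z+\eta)\}=W(t)+E\eta^2.$$
*All minimizers belong to $\{0,\pm\frac13\}$. At $t=\frac12$ they are $\pm\frac13$.*

**PROOF.** (a) Both sides have period $\frac13$. On $[0,\frac13]$ both equal $(t-\frac16)^2+\frac5{108}$.

(b) First omit $\eta$, and put $\Phi=\frac12z^2+\frac12[\psi(t+z)+\psi(t-z)]$. Let $j_\pm$ be integers nearest to $t\pm z$, and set
$$m=\tfrac12(j_++j_-),\qquad l=\tfrac12(j_+-j_-),\qquad w=z-\tfrac23l.$$
Then $t\pm z-j_\pm=(t-m)\pm(z-l)$, and
$$\Phi-W(t)=B+\tfrac32w^2,\qquad B=(t-m)^2+\tfrac13l^2-W(t).$$
Either $m$ and $l$ are both integers, or both lie in $\mathbb Z+\frac12$. Hence $B\ge0$. Equality $\Phi=W(t)$ is attained by $z=0$ when $|t|\le\frac13$, and by $z=\pm\frac13$ when $|t-\frac12|\le\frac16$.

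Suppose $\Phi\le W(t)+\frac1{60}$. Since $W\le\frac19$, we have $|l|\le\frac12$. Put $x=|t-m|$.

- If $l=0$, then $W(t)\le(x-\frac12)^2+\frac1{12}$, so $B\ge x-\frac13$.
- If $|l|=\frac12$, then $W(t)\le(x-\frac12)^2$, so $B\ge x-\frac16$.

In both cases $x+|l|/3\le\frac13+B$. It follows that

$$|t\pm z-j_\pm|\le\tfrac13+B+|w|\le\tfrac13+\tfrac1{60}+\tfrac1{\sqrt{90}}<\tfrac12-\tfrac1{60}.\tag{8}$$

Now restore $\eta$. For $|y|\le\frac12$,
$$E\psi(y+\eta)-E\eta^2=y^2-2E(|y|+\eta-\tfrac12)^+.$$
The subtracted term is at most $E|\eta|\le\frac1{60}$, and it vanishes when $|y|\le\frac12-\frac1{60}$. By (8), the objective minus $E\eta^2$ equals $\Phi$ wherever $\Phi\le W(t)+\frac1{60}$. Everywhere else it exceeds $W(t)$. This proves the formula.

A minimizer must have $B=w=0$ and $|l|\le\frac12$, so $z\in\{0,\pm\frac13\}$. At $t=\frac12$, the choice $l=0$ gives $B>0$. Q.E.D.

**THEOREM 3.** *Let $\alpha>0$ and $0<\lambda<1$. There is a convergent $C^\infty$ regular problem on a torus $\mathbb T^d$, with dynamics affine in state and action and opportunity cost $z^2/2$, such that*

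(a) $\alpha\Lambda^2=1$;

(b) $P^d=\Pi$, *and hence* $r(P)=0$;

(c) $\lim_n\sigma_n^{1/n}\ge\lambda\min(\alpha,1)$;

(d) $A_{n-1}=\sqrt{\sigma_n}$ *for all $n$ in an infinite arithmetic progression.*

**PROOF.** Choose a positive integer $\ell$ with $81^{-1/\ell}\ge\lambda$. Let $\beta$ be the least nonnegative integer for which $\alpha_0=9^{-\beta/\ell}\le\alpha$. Then $\alpha_0\ge9^{-1/\ell}\min(\alpha,1)$.

Put $d=4\ell$ and index the coordinates modulo $d$. With probability $1-\alpha_0/\alpha$, reset the state to an independent uniform point. Otherwise set

$$s'_i=s_{i+1}\quad(\ell\nmid i),\qquad s'_{k\ell}=3^\beta s_{k\ell+1}+\epsilon z+\zeta_k\quad(k\bmod4).\tag{9}$$

Here $\epsilon$ is a fair sign, and
$$\zeta_k=\sum_{\substack{p\ge1\\ p\equiv k(\beta+1)+1\ (\mathrm{mod}\ 4)}}\omega_{k,p}3^{-p}.$$
The digits $\omega_{k,p}$ are uniform on $\{-1,0,1\}$. All these variables are independent and are drawn afresh each period. Thus the coordinates circulate around a ring, passing four stations at which they are disturbed.

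(a) In $\ell$ periods without a reset, each coordinate passes one station. The derivative is then $3^\beta$ times a permutation matrix. After a reset it is zero. Hence $\Lambda^2=(\alpha_0/\alpha)9^{\beta/\ell}=1/\alpha$.

(b) Take $z=0$ and suppose there is no reset. In $d$ periods a coordinate passes stations $k+3,k+2,k+1,k$, for some $k$. It accumulates the disturbance $\sum_{i=0}^33^{\beta i}\zeta_{k+i}$. Modulo one, term $i$ supplies exactly the digits in the positions $p\ge1$ with
$$p\equiv k(\beta+1)+1+i\pmod4.$$
Every position is supplied once, so the sum is uniform on the circle. Different coordinates receive independent disturbances, so the final state is uniform on $\mathbb T^d$. The maps (9) preserve the uniform distribution, so the final state is also uniform if a reset occurs.

(c) Write $\doteq$ for equality up to an additive constant. Up to such constants, the resets merely replace $\alpha$ by $\alpha_0$ in (1). Let $\eta'$ have a symmetric $C^\infty$ density supported in $[-\frac1{720},\frac1{720}]$, and take
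$$\phi(s)=-\alpha_0^{-1}EW(s_0+\eta').$$
This function is $C^\infty$. Put $m_k=k(\beta+1)$. We claim that for $k\ge0$ and $1\le i\le\ell$,

$$e_{k\ell+i}(s)\doteq-\alpha_0^{\,i-1}\,9^{-m_k-1}\,W\big(3^{m_{k+1}}s_{k\ell+i}+\theta_{k+1}\big),\tag{10}$$

where $\theta_0=0$ and $\theta_{k+1}=3\theta_k-\frac12$.

Suppose $k\ge1$ and (10) holds for $k-1$. Since $\alpha_0^\ell=9^{-\beta}$,
$$\alpha_0e_{k\ell}(s)\doteq-9^{-m_k}W(3^{m_k}s_{k\ell}+\theta_k).$$
Modulo one, $3^{m_k}\zeta_k=(\omega_{k,m_k+1}+\eta)/3$. Here $\eta$ collects the later digits, so it is symmetric and $|\eta|\le\sum_{j\ge1}3^{-4j}=\frac1{80}$.

Average over $\omega_{k,m_k+1}$ using Lemma 3(a), and substitute $\hat z=3^{m_k+1}z$. Recursion (1) becomes
$$e_{k\ell+1}(s)\doteq-9^{-m_k-1}\min_{\hat z}\big\{\tfrac12\hat z^2+E\psi(t+\epsilon\hat z+\eta)\big\},\qquad t=3^{m_{k+1}}s_{k\ell+1}+\theta_{k+1}.$$
The minimizers in Lemma 3(b) are feasible, so that lemma proves (10) for $i=1$. For $k=0$ the same calculation applies with $\eta+3\eta'$ in place of $\eta$, since $\frac1{80}+\frac3{720}=\frac1{60}$.

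In each of the next $\ell-1$ steps, the action does not affect the coordinate on which the error depends. Thus $z=0$ is optimal, the coordinate index increases by one, and the error is multiplied by $\alpha_0$. This proves (10).

Since $\operatorname{sp}W=\frac19$, we have the exact formula

$$\sigma_n=\alpha_0^{\,n-1}\,9^{-\lceil n/\ell\rceil-1}\qquad(n\ge1).\tag{11}$$

The problem therefore converges, at rate $\alpha_09^{-1/\ell}\ge\lambda\min(\alpha,1)$.

(d) Lemma 3(b) gives $A_{k\ell}=3^{-m_k-2}$, while (10) gives $\sigma_{k\ell+1}=9^{-m_k-2}$. Q.E.D.

**EXAMPLE.** Take $\alpha=1$ and $\ell=1$. The optimal policy permutes the coordinates of $\mathbb T^4$ and adds a random translation. Every map $F_\xi$ is an isometry, and the chain is exactly stationary after four periods. Nevertheless $\sigma_n=9^{-n-1}$ for all $n\ge1$.

**REMARK.** For $\alpha=1$, formula (10) gives $K_n=2$ for all $n\ge1$ and all $\ell$. Hence the rate in Theorem 2 cannot be bounded away from one in terms of $r(P)$ and the curvature alone.

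## 6. Arbitrarily Slow Convergence Beyond the Threshold

In our final construction the optimal chain is stationary after a single period, but certain very small actions round the disturbance to a fine lattice. Starting from a lattice point, the decision maker can pass through successively coarser lattices and finish at the best terminal state. An estimate in $L^2$ shows that typical states gain almost nothing from this opportunity.

**THEOREM 4.** *Each of the following occurs for a regular problem on $\mathbb T^2$ with $P=\Pi$ and opportunity cost $z^2/2$.*

(a) *For any prescribed sequence $\varepsilon_n\to0$: the problem is undiscounted, $C^\infty$ and convergent, and $\sigma_n\ge\varepsilon_n$ for all large $n$.*

(b) *The problem is undiscounted and $C^\infty$, $\sigma_n\ge\frac12$ for all $n$, and the relative values have no uniform limit.*

(c) *For any prescribed $0<\alpha<1$ and finite $m\ge3$: the problem is $C^m$, and $\frac12\alpha^n\le\sigma_n\le2\alpha^n$ for all $n$.*

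We need two lemmas. Fix an integer $b\ge2$, and let $\Gamma_k=b^{-k}\mathbb Z^2/\mathbb Z^2$. Norms are those of $L^2(\mathbb T^2)$.

**LEMMA 4.** *For a continuous function $w$, let $T_{k,t}w(s)=Ew(s+\gamma+t\nu)$, where $\gamma$ and $\nu$ are independent and uniform on $\Gamma_k$ and $[0,b^{-k})^2$, respectively. There is an absolute constant $C_0$ such that*
$$\Big\|\sup_{k\ge1,\ 0\le t\le1}|T_{k,t}w|\Big\|\le C_0\|w\|.$$

**PROOF.** The operators $T_{k,0}$ are conditional expectations with respect to a decreasing sequence of $\sigma$-fields. By Doob's $L^2$ inequality [5], the function $w^*=\sup_k|T_{k,0}w|$ satisfies $\|w^*\|\le2\|w\|$.

For $t>0$, the quantity $|T_{k,t}w(s)|$ is at most the average of $w^*$ over a square containing $s$. The supremum of such averages is the Hardy–Littlewood maximal function of $w^*$. Its $L^2$ norm is at most an absolute constant times $\|w^*\|$ [15]. Q.E.D.

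The next lemma is a version of Powers's averaging argument [12].

**LEMMA 5.** *For every positive integer $M$ there are nonsingular integer matrices $B_1,\dots,B_M$ such that the operator*
$$Uw(s)=\frac1M\sum_{j=1}^Mw(bB_js)$$
*satisfies $\|Uw\|\le2M^{-1/2}\|w\|$ whenever $\int w=0$.*

**PROOF.** Put $y_j=(1,j)^{\mathsf T}$. In $\mathbb R^2\setminus\{0\}$ choose pairwise disjoint open double cones $C_j^+$ around the lines $\mathbb Ry_j$. Likewise choose pairwise disjoint open double cones $C_j^-$ around the lines $y_j^\perp$. For a large integer $N$, the symmetric matrix $B_j=I+Ny_jy_j^{\mathsf T}$ maps every nonzero vector outside $C_j^-$ into $C_j^+$.

Write $w=w_j^-+w_j^+$, where $w_j^-$ contains the Fourier modes of $w$ in $C_j^-$. The functions $w_j^-$ have disjoint Fourier supports, so $\sum_j\|w_j^-\|\le\sqrt M\|w\|$.

Composition with $bB_j$ preserves the norm. The functions $w_j^+(bB_j\,\cdot)$ have Fourier supports in the disjoint cones $C_j^+$, so their sum also has norm at most $\sqrt M\|w\|$. Adding the two estimates proves the lemma. Q.E.D.

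**PROOF OF THEOREM 4.** *Construction.* If $\alpha=1$, take $b=2$. In case (c), take an integer $b>\alpha^{-m/2}$. Choose $M$ with $2C_0M^{-1/2}\le\frac1{10}$, and take the matrices of Lemma 5.

For $k\ge1$ put
$$a_k=\alpha^{k/2}(k+1)^{-2},\qquad d_k=\tfrac13(a_k-a_{k+1}),\qquad I_k=[a_k-d_k,\ a_k+d_k].$$
The sequence $a_k$ is decreasing and convex, so the $I_k$ are disjoint subintervals of $(0,1)$. Also $d_k^{-1}=O(\alpha^{-k/2}k^3)$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\chi(0)=1$.

Let $0\le p_k\le1/(k+1)$; these numbers are chosen below. The disturbance consists of the following independent variables:

- an index $j$, uniform on $\{1,\dots,M\}$;
- a point $\theta$, uniform on $[0,1)^2$;
- indicators $\iota_k$ with $\Pr(\iota_k=1)=1-p_k$.

Writing $\theta_k=b^{-k}\lfloor b^k\theta\rfloor$ coordinatewise, define
$$\Psi(z)=\theta+\sum_{k\ge1}\iota_k\,\chi\Big(\frac{z-a_k}{d_k}\Big)(\theta_k-\theta),\qquad f(s,z,\xi)=bB_j\big(s+\Psi(z)\big).$$
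Take $\phi(s)=\cos2\pi s_1$.

The $i$th derivative of term $k$ in $\Psi$ is $O(b^{-k}d_k^{-i})$, uniformly in the disturbance. These bounds are summable for every $i$ if $\alpha=1$, and for $i\le m$ in case (c). The problem therefore has the required smoothness. Since $\Psi(0)=\theta$ and $bB_j$ preserves the uniform distribution, $P=\Pi$.

*Typical states.* Put $w_n=e_n-\int e_n$ and

$$G_n(s)=\max_z\big\{-\tfrac12z^2+\alpha E(Uw_{n-1})(s+\Psi(z))\big\}.\tag{12}$$

Then $w_n=G_n-\int G_n$. Taking $z=0$ shows that $G_n\ge0$.

If $z$ lies in no $I_k$, the expectation in (12) is zero. If $z\in I_k$, it equals $(1-p_k)T_{k,t}Uw_{n-1}(s)$ with $t=1-\chi((z-a_k)/d_k)$. Lemmas 4 and 5 therefore give
$$\|w_n\|\le\|G_n\|\le\frac\alpha{10}\|w_{n-1}\|.$$
Consequently

$$\|w_n\|\le(\alpha/10)^n,\qquad 0\le\int G_n\le(\alpha/10)^n.\tag{13}$$

*Lattice states.* Let $\Delta_n=\min_{\Gamma_n}w_n$, so that $\Delta_0=1$. At a state in $\Gamma_n$, use the action $a_n$. With probability $1-p_n$ the next state lies in $\Gamma_{n-1}$, and otherwise it is uniform. By (13),
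$$\Delta_n\ge\alpha(1-p_n)\Delta_{n-1}-\tfrac12a_n^2-(\alpha/10)^n.$$
Put $\pi_n=\prod_{k\le n}(1-p_k)$, so that $\pi_n\ge1/(n+1)$. Dividing by $\alpha^n\pi_n$ and summing gives
$$\frac{\Delta_n}{\alpha^n\pi_n}\ge1-\sum_{k\ge1}\Big[\frac1{2(k+1)^3}+\frac{k+1}{10^k}\Big]>\frac12.$$
Since $w_n$ has mean zero,

$$\sigma_n\ge\Delta_n\ge\tfrac12\alpha^n\pi_n.\tag{14}$$

*Parts (b) and (c).* Take $p_k=0$. The bounds on $\sigma_n$ follow from (14) and $\sigma_n\le\alpha^n\sigma_0$. When $\alpha=1$, we have $w_n\to0$ in $L^2$ while $w_n(0)\ge\frac12$. If the relative values had a uniform limit, then $w_n$ would converge uniformly to a continuous function. That function would have to be zero, which is impossible.

*Part (a).* Let $n_0=0$. Choose positive integers $n_i\ge2n_{i-1}$ such that $\varepsilon_n\le2^{-i-2}$ for $n>n_i$. Put
$$p_k=\frac1{2n_i}\qquad(n_{i-1}<k\le n_i).$$
This sequence is nonincreasing and satisfies $p_k\le1/(k+1)$. Its sum over each block lies between $\frac14$ and $\frac12$. Thus $\sum p_k=\infty$, and $\pi_n\ge2^{-i}$ for $n\le n_i$. By (14), $\sigma_n\ge\varepsilon_n$ for all $n>n_1$.

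It remains to prove convergence. Let $R$ be the largest operator norm of the matrices $2B_j$. Induction in (1) shows that $Uw_{n-1}$ has Lipschitz constant at most $2\pi R^n$. For $z\in I_k$ we have $|\Psi(z)-\theta|\le\sqrt2\,2^{-k}$, so the expectation in (12) is at most $9R^n2^{-k}$. It is also at most $(1-p_k)\sigma_{n-1}$.

Choose a positive integer $J$ with $2^J\ge2R$. Use the first bound for $k>Jn$ and the second for $k\le Jn$. Since $G_n\ge0$,
$$\sigma_n\le\max G_n\le\max\{(1-p_{Jn})\sigma_{n-1},\ 9\cdot2^{-n}\}.$$
The sequence $\sigma_n$ is nonincreasing. If its limit were positive, then $\sigma_n\le(1-p_{Jn})\sigma_{n-1}$ would hold for all large $n$. This is impossible, since $\sum_np_{Jn}=\infty$. Q.E.D.

**COROLLARY 4.1.** *For every $\Lambda_0>1$, the behavior in Theorem 4(a) and the behavior in Theorem 4(b) each occur for an undiscounted $C^\infty$ regular problem on a torus with $r(P)=0$ and $\Lambda\le\Lambda_0$.*

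**PROOF.** Replacing $\varepsilon_n$ by $\sup_{k\ge n}\varepsilon_k$, we may assume that it is nonincreasing. Use $\ell$ copies of $\mathbb T^2$, indexed modulo $\ell$, with
$$s'_0=f(s_1,z,\xi),\qquad s'_i=s_{i+1}\quad(i\ne0),$$
and initial error $\phi(s_0)$. By induction, the new error at horizon $n$ is the old error at horizon $\lceil n/\ell\rceil$, evaluated at $s_n$. The conclusions of (a) and (b) are therefore preserved. The new optimal kernel satisfies $P^\ell=\Pi$, and the new expansion rate is at most $R^{1/\ell}$. Take $\ell$ large. Q.E.D.

For convergent undiscounted regular problems, the results give three cases. If $\Lambda<1$, the rate of Morton and Wecker holds. If $\Lambda=1$, the rate can be arbitrarily close to one even when $r(P)=0$. If $\Lambda$ is allowed to exceed one by any amount, convergence can be arbitrarily slow. We do not know whether $\alpha=\Lambda=1$ and $r(P)<1$ force geometric convergence without the curvature hypothesis of Theorem 2.
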